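# Single-shot quantum regression at nearly optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learning model is single-shot if one run returns its prediction almost deterministically. We show how to give this property to any model with many real outputs, and we determine the cost up to a subpolynomial factor. Consider a model that predicts $M$ expectation values. Up to logarithms, $M^{1/2+o(1)}/(\epsilon\delta)$ calls to its embedding circuit suffice to produce an $\epsilon$-accurate prediction that is the same in every digit, except with probability $\delta$. We prove that order $\sqrt M/(\epsilon\delta)$ calls are necessary, and that any method using only copies of the embedded state needs order $M/(\epsilon\delta)^2$ of them. At high precision, determinism therefore costs hardly more than ordinary estimation. The same holds for state tomography. For $d$ angle-encoded features, we construct a single-shot embedding with $d^{o(1)}/(\epsilon\delta)$ encoding layers, whereas circuits that never entangle different features need order $\sqrt d/(\epsilon\delta)$. None of the constructions requires training.

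---

A classical model that is evaluated twice on the same input gives the same answer. A quantum model usually does not, because its answer is a measurement outcome. Recio-Armengol, Eisert and Meyer [1] call a quantum classifier *single-shot* when its label is nevertheless almost deterministic. They proved that this requires a minimum circuit depth. They left open how to construct such models, how to reconcile the property with training, and how to extend it to regression.

The difficulty grows with the number of outputs. To make $M$ noisy real numbers reproducible, one has to round them. On a grid of spacing $\epsilon$, one of them typically lies within $\epsilon/M$ of a rounding threshold. Determinism thus appears to demand far more precision than the prediction itself.

In this work, we show that almost all of this overhead can be avoided. We construct a rounding rule that can be evaluated from a few coarse estimates of signed sums of the outputs. A coherent circuit measures such sums cheaply. The table summarizes the resulting bounds, omitting constants and logarithms.

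| Resource | Necessary | Sufficient |
|---|---|---|
| Calls to the embedding circuit and its inverse | $\sqrt M/(\epsilon\delta)$ | $M^{1/2+o(1)}/(\epsilon\delta)$ |
| Copies of the embedded state | $M/(\epsilon\delta)^2$ | |
| Encoding layers | $1/(\epsilon\delta)$ | $d^{o(1)}/(\epsilon\delta)$ |
| Encoding layers, features never entangled | $\sqrt d/(\epsilon\delta)$ | |
| Noisy encoding layers | $d/(\epsilon\delta)^2$ | |

Training methods that encourage single-shot behavior were proposed in Ref. [2]. The guarantee we prove is known in classical learning as replicability [3], and its cost for mean estimation is governed by the surface area of tilings [4]. Consistent estimation of one phase is due to Ta-Shma [5], and pseudo-deterministic quantum algorithms are studied in Ref. [6].

Without any demand for determinism, $M$ expectation values can be estimated with $\tilde O(\sqrt M/\epsilon)$ calls, which is optimal for $\epsilon<1/(3\sqrt M)$ [7]. The best single-shot bound that we can extract from earlier work combines this estimator with the rounding scheme of Kindler, O'Donnell, Rao and Wigderson [8]. That scheme tolerates Euclidean errors of order $\epsilon\delta$, which leads to $\tilde O(M/(\epsilon\delta))$ calls, or to $\tilde O(\sqrt d/(\epsilon\delta))$ layers. We improve both bounds by almost the square root of the dimension.

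Section I fixes the models and Section II collects tools for estimation. We state the main results in Section III and prove them in Section IV. Section V gives the lower bounds, and Section VI draws consequences for trained models and tomography. Section VII concludes.

## I. Quantum learning models with many outputs

An embedding circuit $U(\boldsymbol x)$ prepares a purification of a state $\rho(\boldsymbol x)$. It may also depend on trainable parameters. The outputs of the model are
$$
\mu_j(\boldsymbol x)=\operatorname{Tr}[O_j\rho(\boldsymbol x)],\qquad j=1,\dots,M,
$$
where the observables are known and satisfy $\|O_j\|\le1$. They need not commute. A *call* is one use of $U$ or $U^\dagger$, possibly controlled.

We also consider the layered circuits of Ref. [1]. Here $\boldsymbol x\in[0,1]^d$, and an *encoding layer* applies $e^{-\mathrm i x_iZ/2}$ to qubit $i$ for every $i$. Ancillas and arbitrary data-independent operations are allowed between layers.

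In both settings we allow intermediate measurements and classical control. These can be deferred, leaving a unitary circuit with one final measurement. We always count the total number of calls or layers, including all internal repetitions.

Throughout, $M,d\ge3$ and $0<\epsilon,\delta\le1/20$. The notation $\tilde O$ hides factors polylogarithmic in the dimension $M$ or $d$, in $1/\epsilon$ and in $1/\delta$.

## II. Estimating signed sums

We use the following result as a black box.

**Theorem 1 (Huggins et al. [7]).** *The expectation values of $m$ known observables of norm at most one can all be estimated to error $\eta$, with probability at least $2/3$, using $\sqrt m\,\eta^{-1}\operatorname{polylog}(m/\eta)$ calls. The observables enter through controlled time evolutions.*

Taking medians reduces the failure probability to $\beta$ at the price of a factor $O(\log(1/\beta))$.

A sum of $b$ observables can have norm $b$. With random signs it behaves as if its norm were about $\sqrt b$, an effect also exploited in Ref. [9]. We need a version that does not depend on the number of qubits.

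**Lemma 2 (Clipping).** *Let $u\in\{0,\pm1\}^M$ have at most $b$ nonzero entries, and let $H_u=\sum_j\sigma_ju_jO_j$ with independent uniform signs $\sigma_j$. For an integer $k\ge1$, put $R=\sqrt{ekb}$. Let $\bar H_u$ be obtained by clipping the eigenvalues of $H_u$ to $[-R,R]$. Then every state $\rho$ satisfies*
$$
\mathbb E_\sigma\big|\operatorname{Tr}[\rho(H_u-\bar H_u)]\big|\le Re^{-k}.
$$

*Proof.* Expand $H_u^{2k}$ and average over the signs. Only words in which every index occurs an even number of times remain. There are at most $(2k-1)!!\,b^k\le(kb)^k$ of them, each of norm at most one. Clipping changes an eigenvalue $a$ by at most $a^{2k}/R^{2k-1}$. The expectation is therefore at most $(kb)^k/R^{2k-1}=Re^{-k}$. ∎

For encoding layers, signed sums are measured with GHZ states, as in quantum sensor networks [10].

**Lemma 3 (Signed sums of features).** *Let $u\in\{0,\pm1\}^d$ and $\eta\le1$, and fix a partition of $\{1,\dots,d\}$ into blocks. All block sums $\sum_{i\in v}u_ix_i$ can be estimated to error $\eta$, with probability at least $1-\beta$, using $O(\eta^{-1}\log d\,\log(d/\beta))$ layers.*

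*Proof.* On the support of $u$ in a block, let $a_i=(1-u_i)/2$, and let $\bar a$ be the complementary string. Write $a$ or $\bar a$ on these qubits according to the value of a control qubit, apply one layer, and uncompute. The control acquires the relative phase $\sum_{i\in v}u_ix_i$. Phase estimation finds this sum modulo $2\pi$, to error $\eta$ and with failure probability $\beta/(2d)$, using $O(\eta^{-1}\log(d/\beta))$ layers. Disjoint blocks share the same layers.

To remove the ambiguity modulo $2\pi$, bisect the blocks repeatedly and run this procedure on each of the $O(\log d)$ generations. For a singleton, choose the representative nearest zero. For a larger set, choose the representative nearest the sum of the estimates for its two halves. The correct representative is within $3<\pi$ of the reference value in both cases. ∎

## III. Single-shot readout

A continuous model on a connected domain cannot be nearly deterministic at every input unless its prediction is constant [1]. Some inputs must lie near a boundary between predictions. We place these boundaries at random, using a classical *seed* that is drawn once and then built into the circuit.

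**Definition 4 (Single-shot readout).** *Consider circuits indexed by a random seed $s$, each with finitely many possible outputs $\hat f_s(\boldsymbol x)$. They form an $(\epsilon,\delta)$-single-shot readout of $\mu$ if there are functions $f_s$ such that, for every input $\boldsymbol x$,*
$$
\mathbb P\big[\hat f_s(\boldsymbol x)=f_s(\boldsymbol x)\ \text{ and }\ \|f_s(\boldsymbol x)-\mu(\boldsymbol x)\|_\infty\le\epsilon\big]\ge1-\delta .
$$
*The probability is over the seed and the measurement outcomes.*

Fix any data distribution. By averaging, some seed has error at most $\delta$ on that distribution. The corresponding circuit is $\delta$-single-shot in the Bayesian sense of Ref. [1]: it returns its most likely output with average probability at least $1-\delta$. By Markov's inequality, at least $90\%$ of the seeds have error at most $10\delta$.

Our main result is the following.

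**Theorem 5 (Single-shot readout of any model).** *For any $M$ observables of norm at most one, there is an $(\epsilon,\delta)$-single-shot readout that works for every embedding circuit and makes at most*
$$
\tilde O\!\left(\kappa(M)\,\frac{\sqrt M}{\epsilon\delta}\right)
$$
*calls in every run, where $\kappa(M)=\exp\!\big(O(\sqrt{\log M\log\log M})\big)$. Each of the following also holds.*

*(a) If $\delta\ge1/\operatorname{poly}(M)$, the mean number of calls is only $\tilde O(\kappa(M)\sqrt M/\epsilon)$.*

*(b) With a larger factor $\kappa(M)=M^{o(1)}$, the seed length and the number of additional gates are polynomial in $M$, $1/\epsilon$, $1/\delta$ and the size of given block-encodings of the observables.*

*(c) If $\delta\le M^{-\gamma}$ for a fixed $\gamma>0$, then $\kappa(M)$ can be replaced by a constant depending on $\gamma$.*

The same construction gives an embedding that rounds the data itself.

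**Theorem 6 (Single-shot embedding).** *There is an $(\epsilon,\delta)$-single-shot readout of $\boldsymbol x\in[0,1]^d$ with $\tilde O(\kappa(d)/(\epsilon\delta))$ encoding layers. The analogues of (a), (b) and (c) hold.*

## IV. Constructing the readout

We first solve a classical problem: round an unknown vector $y\in\mathbb R^d$ to an integer vector, using only approximate signed sums of its entries. The rounded vector will be the ground state of a random energy function on a tree. The randomness becomes weaker towards the root. As a result, every low-energy state of a node is assembled from short lists of low-energy states of its children.

The ingredients have precedents. We use the exponential-race form of the Gumbel-max trick [11]. Hierarchical random energies go back to Derrida [12], and the merging of lists along a tree resembles Wagner's algorithm [13]. A factor of the same form as $\kappa$ arises in a different recursive tiling of Naor and Regev [14]. The property needed here is that the cell containing $y$ can be found without ever learning $y$ precisely.

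### A random energy function

Fix an integer $q\ge2$ and a number $C\ge5$, and put $h=\lceil\log_qd\rceil$. For $0\le\ell\le h$, cut $\{1,\dots,d\}$ into consecutive blocks of length $q^\ell$, the last of which may be shorter. These blocks are the nodes at level $\ell$ of a tree. Each node has at most $q$ children. There are at most $2d$ nodes above the leaves, and at most $3d$ in total. Define
$$
K=2\ln\frac{160d}{\delta},\qquad A=1+\frac{\ln(48dK/\delta)}{C-3},\qquad B=A+\frac{q\ln K}{C-2},
$$
$$
S=Ke^{2A+2},\qquad \lambda_\ell=\frac{C^{-\ell}}{A+2}.
$$

The seed contains a table of independent exponential variables $X_v(z)$ of mean one, indexed by the nodes $v$ above the leaves and by $z\in\mathbb Z^v$. This table does not depend on $y$. Appendix B replaces it by a short seed.

The candidates at a node $v$ are the points of
$$
\Omega_v=\prod_{i\in v}\{\lfloor y_i\rfloor,\lfloor y_i\rfloor+1\}.
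$$
A leaf has energy $E_i(z)=(z-y_i)^2$. A node at level $\ell\ge1$ has energy
$$
E_v(z)=\sum_{w\text{ child of }v}E_w(z_w)+\lambda_\ell\ln X_v(z),\tag{1}
$$
where $z_w$ is the restriction of $z$ to $w$. At every level, the *excess* of a candidate is
$$
g_v(z)=\big(E_v(z)-\min\nolimits_{\Omega_v}E_v\big)/\lambda_\ell .
$$
Let $z^*$ be the minimizer at the root, which is almost surely unique. By construction, $\|z^*-y\|_\infty\le1$.

The next lemma describes one application of Eq. (1). Its proof is in Appendix A.

**Lemma 7 (Exponential race).** *Let $a$ be a real function on a finite set, and let $E(z)=a(z)+\lambda\ln X(z)$ with independent exponential variables of mean one. Put $g=(E-\min E)/\lambda$, and let $\pi$ be the probability distribution proportional to $e^{-a/\lambda}$. For every $t\ge0$:*

*(i) $\mathbb P[g(z)\le t]\le e^t\pi(z)$ for each $z$.*

*(ii) The probability that two distinct points have $g\le t$ is at most $t$.*

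*(iii) $\mathbb P\big[\sum_ze^{-2g(z)}>t\big]\le5e^{-t/2}$.*

**Lemma 8 (Structure of the low-energy states).** *For every $y$, the following hold simultaneously with probability at least $1-\delta/4$.*

*(G1) Every node satisfies $\sum_{z\in\Omega_v}e^{-2g_v(z)}\le K$.*

*(G2) If $v$ is not a leaf and $g_v(z)\le A$, then $g_w(z_w)\le A$ for every child $w$, and $\sum_wg_w(z_w)\le B$.*

*(G3) At the root, only $z^*$ has excess at most $\delta/16$.*

*Proof.* At a leaf, the sum in (G1) is at most $2\le K$. At any other node, condition on the energies of the children and apply Lemma 7(iii). The total failure probability is at most $2d\cdot5e^{-K/2}=\delta/16$.

For (G2), condition again on the children of $v$, and assume that they satisfy (G1). The distribution $\pi$ at $v$ is a product over the children. Consecutive values of $\lambda_\ell$ differ by the factor $C$, so
$$
\pi_w(z)=\frac{e^{-Cg_w(z)}}{\sum_{z'}e^{-Cg_w(z')}}\le e^{-Cg_w(z)} .
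$$
Together with (G1), this gives
$$
\pi_w[g_w>A]\le Ke^{-(C-2)A},\qquad
\pi\Big[\sum_wg_w>B\Big]\le K^qe^{-(C-2)B}=e^{-(C-2)A}.
$$
By Lemma 7(i), a given one of these sets contains a point with $g_v\le A$ with probability at most $Ke^{-(C-3)A}\le\delta/(48d)$. Over the whole tree there are at most $3d$ sets of the first kind and $2d$ of the second. They contribute at most $\delta/8$.

Finally, (G3) fails with probability at most $\delta/16$ by Lemma 7(ii). ∎

We write $\mathcal G$ for the event of Lemma 8.

### Finding the ground state

A *probe* consists of a level $\ell$, a vector $u\in\{0,\pm1\}^d$ and a precision $\eta\le1$. For every node $v$ at that level, it returns a number within $\eta$ of $\sum_{i\in v}u_iy_i$. The errors are otherwise arbitrary. The *cost* of the probe is $1/\eta$.

**Proposition 9 (Rounding from probes).** *There is an adaptive algorithm that returns $z^*$ whenever $\mathcal G$ holds. Its total cost is always*
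$$
\tilde O\big(W+C^h/\delta\big),\qquad W=q\,C^h\,(d/\delta)^{2/(C-3)},\tag{2}
$$
*and its mean cost is $\tilde O(W)$. It uses $\operatorname{poly}(d/\delta)$ probes and $K^{2q}\operatorname{poly}(d/\delta)$ arithmetic operations and table entries.*

*Proof.* Assume $\mathcal G$. Call a list $\mathcal L_v\subseteq\Omega_v$ *valid* if
$$
\{g_v\le A\}\subseteq\mathcal L_v\subseteq\{g_v\le A+1\}.
$$
A valid list contains a minimizer of $E_v$. By (G1), it has at most $S$ entries. We construct valid lists level by level.

*Leaves.* On $\Omega_i$ we have $\lambda_0g_i(z)=\max\{0,2|z-y_i|-1\}$. One probe of precision $\lambda_0/4$ gives estimates $\tilde y_i$ of all entries. Keep the integers satisfying
$$
|z-\tilde y_i|\le\tfrac12+\tfrac12\big(A+\tfrac12\big)\lambda_0 .
$$
Every candidate with $g_i\le A$ is kept. Every kept integer satisfies $|z-y_i|\le\frac12+\frac12(A+1)\lambda_0<1$, so it belongs to $\Omega_i$ and has $g_i\le A+1$. These lists are valid.

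*Scanning lists.* Suppose that each node at some level has a list of at most $m$ candidates. Choose a reference entry $z^v$ in each list. Then
$$
E_v(z)-E_v(z^v)=-2\sum_{i\in v}(z_i-z^v_i)\,y_i+\text{a term computable from }z,\ z^v\text{ and the table}.
$$
The differences $z-z^v$ lie in $\{0,\pm1\}^v$. The nodes are disjoint, so one probe handles one entry from every list. Thus $m$ probes of precision $\eta/4$ determine the energies on each list to error $\eta$, up to a common constant for that list. Half of this error allowance is left for arithmetic. We call this a *scan* of precision $\eta$. It costs at most $4m/\eta$.

*Merging lists.* Given valid lists at level $\ell$, scan them with precision $\lambda_{\ell+1}/(8q)$. Subtracting the smallest estimate on each list and dividing by $\lambda_\ell$ gives values $\tilde g_w\ge0$ within $1/(2q)$ of $g_w$. For a node $v$ at level $\ell+1$, enumerate
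$$
\mathcal P_v=\Big\{z\in\prod_w\mathcal L_w:\ \sum_w\tilde g_w(z_w)\le B+\tfrac12\Big\}.
$$
By (G2), this set contains every candidate with $g_v\le A$. Its members satisfy $\sum_wg_w\le B+1$, so (G1) gives
$$
|\mathcal P_v|\le K^qe^{2B+2}\le SK^{2q}.
$$
Depth-first search enumerates the set with polynomial work per member, because every list has an entry with $\tilde g_w=0$.

The scan determines the first term of Eq. (1) on $\mathcal P_v$ to error $\lambda_{\ell+1}/8$, up to a constant. Evaluate the second term to the same accuracy. Since $\mathcal P_v$ contains the minimizer, we obtain $g_v$ to error $1/2$. The entries whose estimated excess is at most $A+\frac12$ form a valid list.

*The root.* Proceed in rounds $j=0,1,\dots,J$, where $J=\lceil\log_2(8/\delta)\rceil$. In round $j$, scan the current list with precision $2^{-j}\lambda_h/8$. This determines the excesses to error $2^{-j}/4$. Keep the entries whose estimated excess is at most $2^{-j}/4$, and stop when only one remains.

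The point $z^*$ always survives, and every survivor of round $j$ has excess at most $2^{-j-1}$. By (G1), at most $eK$ entries survive round zero. By (G3), only $z^*$ survives round $J$.

*Cost.* The values $1/\lambda_\ell$ grow geometrically. All steps up to and including round zero therefore cost $O(qS/\lambda_h)=\tilde O(W)$. Round $j\ge1$ costs $O(2^jK/\lambda_h)$, and summing gives Eq. (2). We abort whenever a size bound is violated, a step is undefined, or round $J$ leaves several entries. The resource bounds then hold outside $\mathcal G$ as well.

On $\mathcal G$, round $j\ge1$ is reached only if two candidates at the root have excess at most $2^{-j}$. By Lemma 7(ii), this has probability at most $2^{-j}$. These rounds contribute $O(JK/\lambda_h)$ to the mean cost. Any exceptional event of probability at most $\delta$ contributes $\tilde O(\delta W+C^h)$. Both terms are $\tilde O(W)$. ∎

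The intermediate lists may differ from run to run. Only their final survivor has to be reproducible.

### Choosing the parameters

For the main bound and part (a), take
$$
C=5+\ln d,\qquad q=\big\lceil e^{\sqrt{\ln d\,\ln C}}\big\rceil .
$$
Then $d^{2/(C-3)}\le e^2$ and $C^h\le Ce^{\sqrt{\ln d\ln C}}$. The cost in Eq. (2) is $\tilde O(\kappa(d)/\delta)$. If $\delta\ge1/\operatorname{poly}(d)$, then $W=O(\kappa(d))$.

For part (b), take $C=5+\ln\ln d$ and $q=2+\lfloor\sqrt{\ln d}\rfloor$. Now $C\to\infty$ and $\ln C/\ln q\to0$, so the cost is $\tilde O(d^{o(1)}/\delta)$. Moreover, $K^{2q}=(d/\delta)^{o(1)}$, so the classical work is polynomial.

For part (c), take $C=7+4/\gamma$ and $q=\lceil d^{\gamma/2}\rceil$. Then $C^h$ is bounded in terms of $\gamma$. Both $q$ and $(d/\delta)^{2/(C-3)}$ are $O(\delta^{-1/2})$, so the cost is $\tilde O(1/\delta)$.

In all three cases, every probe has $1/\eta\le\operatorname{poly}(d/\delta)$.

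### Implementing the probes

*Proof of Theorem 6.* Apply Proposition 9 to $y=\boldsymbol x/\epsilon$, and multiply the result by $\epsilon$. Set $f_s(\boldsymbol x)=\epsilon z^*$, which is within $\epsilon$ of $\boldsymbol x$ in every coordinate. By Lemma 3, a probe of precision $\eta$ takes $\tilde O(1/(\epsilon\eta))$ layers, with failure probabilities that sum to at most $\delta/4$. Lemma 8 adds another $\delta/4$. The layer counts follow from the choices of parameters above. Appendix B supplies the short seed for part (b). ∎

*Proof of Theorem 5.* Set $d=M$. Add independent uniform signs $\sigma_j$ and independent uniform shifts $t_j\in[0,1)$ to the seed. Define
$$
y_j=\sigma_j\mu_j/\epsilon+t_j,\qquad (f_s)_j=\epsilon\sigma_j(z^*_j-t_j).
$$
Then
$$
(f_s)_j-\mu_j=\epsilon\,\sigma_j(z^*_j-y_j),\tag{3}
$$
so $f_s$ is $\epsilon$-accurate. For $u$ supported on a node, the quantity requested by a probe is
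$$
\sum_ju_jy_j=\operatorname{Tr}[\rho H_u]/\epsilon+\sum_ju_jt_j .
$$

The algorithm chooses $u$ adaptively, so we must justify the use of Lemma 2. For every fixed $\sigma$, the fractional part of $y$ is uniform on $[0,1)^M$. For every fixed $\sigma$ and $t$, the recentered table $X_v(\lfloor y\rfloor_v+\,\cdot\,)$ consists of independent exponential variables. The fractional part and the recentered table are therefore jointly independent of $\sigma$.

These two objects determine the event $\mathcal G$, the vector $z^*-y$, and the sets
$$
\mathcal D_v=\{z-z':\ z,z'\in\Omega_v,\ g_v(z),g_v(z')\le A+1\}.
$$
Hence all of these are jointly independent of $\sigma$. On $\mathcal G$, the sets $\mathcal D_v$ contain at most $3MS^2$ vectors in total.

Let $\eta_0$ be the finest precision that the algorithm can request. At level $\ell$, apply Lemma 2 with $b=\min\{q^\ell,M\}$. Markov's inequality and a union bound show that some $k=O(\log(M/(\epsilon\delta)))$ has the following property. Conditioned on $\mathcal G$, with probability at least $1-\delta/4$,
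$$
\big|\operatorname{Tr}[\rho(H_u-\bar H_u)]\big|\le\epsilon\eta_0/2\quad\text{for all }v\text{ and all }u\in\mathcal D_v.\tag{4}
$$

We implement a probe at level $\ell$ by applying Theorem 1 to the observables $\bar H_u/R$, one for each node, with precision $\epsilon\eta/(2R)$. There are $m=\lceil M/q^\ell\rceil$ nodes, and $mb\le2M$. The number of calls is therefore
$$
\tilde O\!\left(\frac{\sqrt m\,R}{\epsilon\eta}\right)=\tilde O\!\left(\frac{\sqrt M}{\epsilon\eta}\right)\tag{5}
$$
at every level. We take medians so that the failure probabilities of all probes sum to at most $\delta/4$.

Suppose that $\mathcal G$ and Eq. (4) hold and that no estimate fails. The initial probe at the leaves is unaffected by clipping. As long as all answers so far are correct, the next scan uses only vectors from the sets $\mathcal D_v$, so its answers are correct too. By induction, the algorithm finds $z^*$ and outputs $f_s$. The total failure probability is at most $3\delta/4$.

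Equations (2) and (5) give the stated call counts. Appendix B completes part (b). ∎

## V. Limits of single-shot readout

We now show that the construction is nearly optimal, and that it relies on coherence and entanglement.

### Reduction to a volume bound

The next lemma turns continuity into a lower bound. It adapts the isoperimetric approach of Refs. [4, 8] and the Brunn–Minkowski argument of Ref. [15].

**Lemma 10 (Volume bound).** *Consider an $(\epsilon,\delta)$-single-shot readout of $\boldsymbol x\in[0,1]^d$. Suppose that, for every seed, its output distributions satisfy $d_{\rm TV}(P_{\boldsymbol x},P_{\boldsymbol x'})\le\Gamma\|\boldsymbol x-\boldsymbol x'\|_\infty$. Then $\Gamma\ge d/(80\epsilon\delta)$.*

*Proof.* Fix a seed with error at most $\delta$ for uniformly distributed inputs. For each output $z$, define the compact set
$$
V_z=\{\boldsymbol x\in[0,1]^d:\ \|\boldsymbol x-z\|_\infty\le\epsilon,\ P_{\boldsymbol x}(z)\ge3/4\}.
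$$
By Markov's inequality, these sets have total volume at least $1-4\delta$. Distinct sets are at $\ell_\infty$ distance at least $1/(2\Gamma)$.

Let $r=\min\{\epsilon,1/(5\Gamma)\}$. Each $V_z$ has width at most $2\epsilon$ in every coordinate. We can therefore orient a cube $Q_z$ of side $r$, with a corner at the origin, so that $V_z+Q_z\subseteq[0,1]^d$. The enlarged sets are disjoint. For nonempty $V_z$, the Brunn–Minkowski inequality and $|V_z|\le(2\epsilon)^d$ give
$$
|V_z+Q_z|\ge\big(|V_z|^{1/d}+r\big)^d\ge|V_z|\Big(1+\frac{dr}{2\epsilon}\Big).
$$
Summing yields $(1-4\delta)(1+dr/(2\epsilon))\le1$. Hence $r\le16\epsilon\delta/d<\epsilon$. It follows that $r=1/(5\Gamma)$, which proves the claim. ∎

### Calls and copies

**Theorem 11 (Lower bounds for expectation values).** *For the observables $Z_1,\dots,Z_M$, any $(\epsilon,\delta)$-single-shot readout that works for all embeddings makes at least $\sqrt M/(160\epsilon\delta)$ calls in the worst case. If it only receives copies of the embedded state, it needs at least $M/(80\epsilon\delta)^2$ of them, even with joint measurements.*

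*Proof.* For $\boldsymbol x\in[0,1]^M$, let
$$
|\psi_{\boldsymbol x}\rangle=\bigotimes_j\big(\cos\tfrac{\theta_j}2|0\rangle+\sin\tfrac{\theta_j}2|1\rangle\big),\qquad\theta_j=\arccos(x_j-\tfrac12).
$$
A readout of the expectation values gives a readout of $\boldsymbol x$. The partial derivatives of this state are orthogonal and have norm at most one. Consequently,
$$
\|\psi_{\boldsymbol x}^{\otimes N}-\psi_{\boldsymbol x'}^{\otimes N}\|\le\sqrt N\,\|\boldsymbol x-\boldsymbol x'\|_2 .
$$
For $N$ copies, Lemma 10 applies with $\Gamma=\sqrt{NM}$.

For calls, add a flag qubit and set
$$
U(\boldsymbol x)=I-2|w\rangle\langle w|,\qquad |w\rangle=\big(|0\rangle|0^M\rangle-|1\rangle|\psi_{\boldsymbol x}\rangle\big)/\sqrt2 .
$$
This unitary prepares $|1\rangle|\psi_{\boldsymbol x}\rangle$ and satisfies $\|U(\boldsymbol x)-U(\boldsymbol x')\|\le2\|\boldsymbol x-\boldsymbol x'\|_2$. Replacing $T$ calls one at a time gives $\Gamma=2T\sqrt M$. ∎

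### Noiseless and noisy encoding layers

Call a layered circuit *unentangled* if each feature is encoded in its own register and the registers interact only through classical communication. We still allow an arbitrary joint measurement at the end.

**Theorem 12 (Lower bounds on depth).** *An $(\epsilon,\delta)$-single-shot readout of $\boldsymbol x\in[0,1]^d$ with $L$ layers satisfies the following bounds.*

*(i) In general, $L\ge1/(40\epsilon\delta)$.*

*(ii) If the circuit is unentangled, $L\ge\sqrt d/(40\epsilon\delta)$.*

*(iii) If every encoding gate is followed by single-qubit depolarizing noise of survival probability $p\in(0,1)$, then*
$$
L\ge2\ln\!\Big(\frac{1+p}{2p}\Big)\frac{d}{(40\epsilon\delta)^2},
$$
*even when all other operations are perfect.*

*Proof.* The continuity lemma of Ref. [1] gives $\|\rho(\boldsymbol x)-\rho(\boldsymbol x')\|_1\le L\|\boldsymbol x-\boldsymbol x'\|_1$. Part (i) follows from Lemma 10 with $\Gamma=Ld/2$. For unentangled circuits, Appendix C improves the right-hand side to $L\|\boldsymbol x-\boldsymbol x'\|_2$. Part (ii) follows with $\Gamma=L\sqrt d/2$.

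For (iii), we use the classical simulation method of Ref. [16]. Put $\nu=2\ln((1+p)/(2p))$. A $Z$ rotation by a centered Gaussian angle of variance $\nu$ scales the two transverse Bloch coordinates by $2p/(1+p)$. Follow it by the channel that applies $I$ with probability $(1+p)/2$, and each of $X$ and $Y$ with probability $(1-p)/4$. The composition scales all three coordinates by $p$, so it is the depolarizing channel.

The output can thus be generated from $L$ independent samples of $\mathcal N(\boldsymbol x,\nu I)$ without further access to $\boldsymbol x$. Pinsker's inequality gives $\Gamma=\frac12\sqrt{Ld/\nu}$, and Lemma 10 completes the proof. ∎

Ordinary estimation of all features needs only $O(\epsilon^{-1}\log(d/\delta))$ layers of an unentangled circuit. The advantage of entanglement shown by Theorems 6 and 12 therefore comes entirely from the demand for determinism.

## VI. Single-shotness does not have to be trained

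A hybrid model applies a classical function $F$, such as a neural network, to its expectation values. Our readout depends neither on $F$ nor on the parameters of the embedding. We can therefore train the original model by any method and draw the seed afterwards.

**Corollary 13 (Trained models).** *Fix an embedding, a function $F$ and a data distribution. For at least $90\%$ of the seeds in Theorem 5, the model $F(\hat f_s(\boldsymbol x))$ is Bayesian $10\delta$-single-shot. It differs from the ideal prediction $F(\mu(\boldsymbol x))$ with probability at most*
$$
10\delta+\mathbb P_{\boldsymbol x}\big[F\text{ is not constant on the }\ell_\infty\text{ ball of radius }\epsilon\text{ around }\mu(\boldsymbol x)\big].
$$

*Proof.* For these seeds, the event in Definition 4 fails with average probability at most $10\delta$. On that event, the prediction is the fixed value $F(f_s(\boldsymbol x))$, and $f_s(\boldsymbol x)$ lies in the stated ball. ∎

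Ref. [1] argues that generically accurate single-shot models are hard to learn. That argument concerns learning an unrestricted measurement on a very expressive embedding. Corollary 13 avoids it because the class of models being trained does not change.

The readout can also describe the entire embedded state. For dimension $D$, ordinary tomography takes $\tilde\Theta(D/\epsilon)$ calls in operator norm, and $\tilde O(Dr/\epsilon)$ calls in trace norm for rank $r$ [9].

**Corollary 14 (Single-shot tomography).** *Let $D=2^n$. An $n$-qubit state has an $(\epsilon,\delta)$-single-shot readout in operator norm with $\tilde O(D^{1+o(1)}/(\epsilon\delta))$ calls. If its rank is at most $r$, then $\tilde O(D^{1+o(1)}r/(\epsilon\delta))$ calls suffice in trace norm.*

*Proof.* Read out all $D^2$ Pauli observables with parameters $(\epsilon',\delta/2)$, and let $\rho_s=D^{-1}\sum_P(f_s)_P\,P$. By Eq. (3),
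$$
\rho_s-\rho=\sum_P\sigma_PG_P,\qquad G_P=\frac{\epsilon'}D\,(z^*_P-y_P)\,P .
$$
The proof of Theorem 5 shows that the matrices $G_P$ are independent of the signs. They satisfy $\|\sum_PG_P^2\|\le\epsilon'^2$. The matrix Rademacher inequality [17] states that
$$
\mathbb P\Big[\Big\|\sum_P\sigma_PG_P\Big\|\ge\epsilon\Big]\le2D\exp\!\Big(-\frac{\epsilon^2}{2\|\sum_PG_P^2\|}\Big).
$$
Taking $\epsilon'=\epsilon/\sqrt{2\ln(4D/\delta)}$ proves the first claim.

For the second, use operator-norm accuracy $\epsilon/(4r)$ and output a best rank-$r$ approximation of $\rho_s$, chosen by a fixed rule. Its difference from $\rho$ has rank at most $2r$ and operator norm at most $\epsilon/(2r)$. ∎

## VII. Conclusion

Every model built from bounded expectation values can be made single-shot after training. Up to logarithms, the worst-case cost is $M^{1/2+o(1)}/(\epsilon\delta)$ calls, with optimal exponents in all three parameters. Methods that only measure copies of the state need almost quadratically more. For angle-encoded data, entanglement makes the required depth nearly independent of the number of features.

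Two limitations remain. First, the bounds match up to logarithms when $\delta$ is polynomially small, but for constant $\delta$ they differ by the factor $\kappa$. We do not know whether this factor can be made polylogarithmic. Second, the construction needs long coherent circuits and has large constants. Theorem 12(iii) shows that no circuit can retain its depth scaling under constant depolarizing noise on the encoding gates. It would be useful to know how much of the gain survives when that noise is weak.

## References

[1] E. Recio-Armengol, J. Eisert and J. J. Meyer, *Single-shot quantum machine learning*, arXiv:2406.13812.

[2] C.-Y. Liu, L. Placidi, K.-C. Chen, S. Y.-C. Chen and G. Matos, *You only measure once: On designing single-shot quantum machine learning models*, arXiv:2509.20090.

[3] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, *Reproducibility in learning*, STOC (2022).

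[4] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye, *Replicability in high dimensional statistics*, FOCS (2024), arXiv:2406.02628.

[5] A. Ta-Shma, *Inverting well conditioned matrices in quantum logspace*, STOC (2013).

[6] H. Aaronson, T. Gur and J. Li, *Pseudo-deterministic quantum algorithms*, arXiv:2602.17647.

[7] W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe and R. Babbush, *Nearly optimal quantum algorithm for estimating multiple expectation values*, Phys. Rev. Lett. **129**, 240501 (2022).

[8] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, *Spherical cubes and rounding in high dimensions*, FOCS (2008).

[9] J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini, *Quantum tomography using state-preparation unitaries*, SODA (2023), arXiv:2207.08800.

[10] Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston and A. V. Gorshkov, *Optimal and secure measurement protocols for quantum sensor networks*, Phys. Rev. A **97**, 042337 (2018).

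[11] C. J. Maddison, D. Tarlow and T. Minka, *A\* sampling*, NeurIPS (2014).

[12] B. Derrida, *A generalization of the random energy model which includes correlations between energies*, J. Physique Lett. **46**, 401 (1985).

[13] D. Wagner, *A generalized birthday problem*, CRYPTO (2002).

[14] A. Naor and O. Regev, *An integer parallelotope with small surface area*, J. Funct. Anal. **285**, 110122 (2023).

[15] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran, *Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma*, arXiv:2304.04837.

[16] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, *The elusive Heisenberg limit in quantum-enhanced metrology*, Nat. Commun. **3**, 1063 (2012).

[17] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012).

[18] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC (2019).

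## Appendix A: Proof of Lemma 7

The variables $e^{E(z)/\lambda}$ are independent exponentials with rates proportional to $\pi(z)$. We can realize them, up to a common factor, as follows. Take a Poisson process $T_1<T_2<\cdots$ of unit rate, and mark its points independently according to $\pi$. If $\tau_z$ is the first arrival with mark $z$, then $g(z)=\ln(\tau_z/T_1)$.

Given $T_1$, the number of arrivals in $(T_1,e^tT_1]$ is Poisson with mean $(e^t-1)T_1$. The expected number of arrivals up to $e^tT_1$, including the first, is thus $e^t$. The marks are independent of the times, which proves (i).

The probability of no further arrival in this interval is $\mathbb E\,e^{-(e^t-1)T_1}=e^{-t}$. Since $1-e^{-t}\le t$, this proves (ii).

For (iii), note that $\sum_ze^{-2g(z)}\le Y:=\sum_{j\ge1}(T_1/T_j)^2$. The exponential formula for Poisson processes gives
$$
\mathbb E[e^{Y/2}\mid T_1]=\sqrt e\,\exp\!\Big(T_1\int_1^\infty\big(e^{1/(2u^2)}-1\big)\,\mathrm du\Big)\le\sqrt e\;e^{(\sqrt e-1)T_1}.
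$$
Here we used $e^{w/2}-1\le w(\sqrt e-1)$ for $0\le w\le1$. Hence $\mathbb E\,e^{Y/2}\le\sqrt e/(2-\sqrt e)<5$, and Markov's inequality gives (iii). ∎

## Appendix B: Short seeds and gate counts

We use the parameters chosen for part (b).

*Finite precision.* A correct run only reads table entries with $\|z\|_\infty\le1/\epsilon+2$, and we abort on any other request. The table then has at most $2d(2/\epsilon+5)^d$ entries. Write each entry as $X=-\ln V$ with $V$ uniform on $(0,1)$.

For some $m=\operatorname{poly}(d,\log(1/(\epsilon\delta)))$, all these variables lie in $[2^{-m},1-2^{-m}]$ except with probability $\delta/4$. On that interval, the derivative of $\ln(-\ln V)$ has modulus at most $2^{2m}$. Thus $O(m)$ bits of $V$ determine $\ln X$ to error $2^{-m}$, which suffices for Proposition 9 when $m$ is large enough. The shifts $t_j$ can likewise be truncated to $m$ bits. Halving $\epsilon$ and the probe precisions absorbs the resulting errors.

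*A short seed.* One run reads at most $N=\operatorname{poly}(d/\delta)$ entries. Replace the table by a $2N$-wise independent one, generated by a random polynomial over a sufficiently large binary field. This takes polynomially many random bits and polynomial time per entry.

Two runs with the same seed read at most $2N$ entries, possibly adaptively. Their joint output distribution is therefore unchanged. In particular, they agree on an accurate output with probability at least $1-2\delta$.

For the new seed $s$, let $P_s$ be the output distribution at a fixed input. Define $f_s$ to be its most likely accurate output, or $\mu$ if there is none. Then
$$
\mathbb E_s\,P_s(f_s)\ \ge\ \mathbb E_s\!\!\sum_{z\text{ accurate}}\!\!P_s(z)^2\ \ge\ 1-2\delta .
$$
Starting from $\delta/2$ gives Definition 4.

*Gates.* Lemma 3 uses only elementary gates and phase estimation. Theorem 1 uses polynomially many elementary gates and controlled evolutions under the observables $\bar H_u/R$.

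A linear combination of the given block-encodings produces a block-encoding of $H_u/M$. The operator $\bar H_u/R$ is a function of $H_u/M$ with Lipschitz constant at most $M$. By Jackson's theorem, this function has a uniform polynomial approximation of error $\alpha$ and degree $O(M/\alpha)$. Quantum singular value transformation and Hamiltonian simulation [18] then implement the required evolutions to any inverse-polynomial error with polynomially many gates. None of these steps calls $U$. A further constant rescaling of $\delta$ absorbs the total implementation error. ∎

## Appendix C: Continuity of unentangled circuits

Refine the intermediate measurements so that each outcome has one Kraus operator, and let $\tau$ denote the complete record of outcomes. Keeping this record cannot decrease distinguishability. The state before the final measurement is then
$$
\rho(\boldsymbol x)=\sum_\tau|\tau\rangle\langle\tau|\otimes\bigotimes_i|\phi_{i,\tau}(x_i)\rangle\langle\phi_{i,\tau}(x_i)| ,
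$$
with unnormalized vectors $\phi_{i,\tau}$. The unit vector $|\Psi\rangle=\sum_\tau|\tau\rangle\otimes\bigotimes_i|\phi_{i,\tau}\rangle$ is the output of a unitary circuit with $L$ layers. Hence $\|\partial_i\Psi\|\le L/2$.

Fix $\boldsymbol x$. Let $\chi_{i,\tau}$ be the derivative $\partial_i\phi_{i,\tau}$ with its component along $\mathrm i\phi_{i,\tau}$ removed, with respect to the real inner product. This does not increase the norm, and it gives
$$
\langle\phi_{i,\tau}|\chi_{i,\tau}\rangle=\tfrac12\partial_i\|\phi_{i,\tau}\|^2,\qquad
\partial_i|\phi_{i,\tau}\rangle\langle\phi_{i,\tau}|=|\chi_{i,\tau}\rangle\langle\phi_{i,\tau}|+|\phi_{i,\tau}\rangle\langle\chi_{i,\tau}| .
$$
Let $\Xi_i$ be obtained from $\Psi$ by replacing every $\phi_{i,\tau}$ with $\chi_{i,\tau}$. Then $\|\Xi_i\|\le L/2$. For $i\ne j$,
$$
\langle\Xi_i|\Xi_j\rangle=\tfrac14\,\partial_i\partial_j\sum_\tau\prod_k\|\phi_{k,\tau}\|^2=0,
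$$
because the sum is identically one.

For a direction $a\in\mathbb R^d$, put $\Xi=\sum_ia_i\Xi_i$. The derivative of $\rho$ in this direction is obtained by dephasing the register $\tau$ in $|\Xi\rangle\langle\Psi|+|\Psi\rangle\langle\Xi|$. Its trace norm is at most $2\|\Xi\|\le L\|a\|_2$. Integrating along a line segment gives
$$
\|\rho(\boldsymbol x)-\rho(\boldsymbol x')\|_1\le L\|\boldsymbol x-\boldsymbol x'\|_2 . \qquad ∎
$$
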